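\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tA}{\widetilde A}

\title{A Square-Root Law for the Fictitious Discount Factor\\ in Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Episodic reinforcement learning algorithms often train a stationary policy on discounted returns that stop at the time limit $H$. The discount factor $\gamma$ is fictitious, and it is usually explained as trading bias for variance. This paper shows that the discount is needed even with unlimited data, and determines how to choose it. We consider generalized advantage estimation with any parameter $\lambda\in[0,1]$, a family that runs from one-step actor-critic to REINFORCE. We find, up to absolute constants, the worst-case sub-optimality of the policies at which learning can settle, as a function of $\gamma$, $\lambda$, $H$, the number of states $S$ and the diameter $D$. For REINFORCE it is $\min\{1,\,D(1-\gamma)+DS/(H(1-\gamma))\}$. The best discount therefore has $1-\gamma\asymp\sqrt{S/H}$, while the unbiased, undiscounted gradient can stop at a local maximum with constant sub-optimality. If only the span of the optimal relative value function is bounded, the same scale is a threshold beyond which the worst case for REINFORCE jumps to a constant. No choice of $(\gamma,\lambda)$ improves on the rate $H^{-1/2}$. A sampled natural policy gradient method attains this rate on every weakly communicating Markov decision process, with no mixing assumption and from any initial distribution.
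\end{abstract}

\section{Introduction}

Many reinforcement learning tasks are scored by the total reward over an episode of $H$ steps. A common way to solve them is to hide the time from the policy, discount the rewards by a factor $\gamma<1$ that is not part of the task, and cut every return off at the end of the episode.

The classical explanation of this discount is statistical: it lowers the variance of the gradient estimate, at the price of a bias that shrinks as $\gamma\to1$ \cite{BB,MT,GAE}. Guo, Hu and Zhang \cite{GHZ} gave the first global guarantees for the finite-horizon objective. They start from REINFORCE with discounted advantage estimation (DAE) and analyze two modifications of it. One deletes the score terms from the last part of the episode, and the other damps them geometrically. Their results assume that every stationary policy is ergodic and that the initial distribution has full support. They ask about weakly communicating Markov decision processes (MDPs), general initial distributions, and natural gradient and actor-critic methods.

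Two basic questions remain. How good are the policies produced by the unmodified estimators? And how should $\gamma$ scale with $H$?

This paper answers both in the worst case over tabular MDPs. It treats generalized advantage estimation (GAE) \cite{GAE} with any $\lambda\in[0,1]$, where $\lambda=1$ is DAE. Put $T=1/(1-\gamma)$ and $T_\lambda=1/(1-\gamma\lambda)$. Call a policy \emph{stable} if the expected estimator shows no improving action. Over MDPs with $S$ states and diameter $D$, the largest per-step sub-optimality of a stable policy is of order
\begin{equation}\label{law}
\min\Big\{1,\ \frac DT+\frac SH\big(T+T_\lambda\min\{D,T_\lambda\}\big)\Big\}.
\end{equation}
The term $D/T$ is the familiar cost of short-sightedness. The other terms grow with $\gamma$, and they do not come from sampling noise. A state that tends to be visited late sees shorter returns, so it acts less patiently than a state visited early. Two such states can each refuse their half of a profitable cycle. Discounting makes all states almost equally patient.

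\paragraph{Our approach.} The analysis has three parts. First, in any Markov chain with $S$ states, the last $m$ of $H$ steps carry at most a fraction $Sm/H$ of the expected visits to any state (Lemma \ref{late}). This takes the place of mixing. Second, an exact identity splits the effect of the time limit into a perturbation of the rewards and a perturbation of the advantages (Lemma \ref{decomp}). The latter is controlled by the span of a value function, which stability itself keeps small. Third, we build MDPs in which one state is visited as late as Lemma \ref{late} allows, and turn its impatience into a trap.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \eqref{law}, with upper and lower bounds that match in all five parameters (Theorems \ref{upper} and \ref{main}). In particular, discounting removes bad local maxima that are present when the exact policy gradient is used.
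\item For weakly communicating MDPs we find a threshold at $H(1-\gamma)(1-\gamma\lambda)\asymp S$. For DAE, the worst-case sub-optimality beyond the threshold is a constant (Theorem \ref{main}).
\item We give a non-asymptotic global guarantee for a sampled natural policy gradient method that uses the unmodified returns (Theorem \ref{npg}). We also show that the traps behind the lower bounds capture both this method and the vanilla one (Theorem \ref{capture}).
\end{itemize}

\paragraph{Related work.} Besides \cite{GHZ}, the closest work is that of Pardo et al.\ \cite{Pardo}. They observed that an agent without a clock perceives time-outs as policy-dependent random terminations, demonstrated the damage experimentally, and proposed either observing the time or bootstrapping at the time limit. We quantify what happens when neither remedy is used. Averaging action values over a hidden variable goes back to \cite{SJJ}, and our stable policies are analogous to the multiself equilibria of \cite{PR}. Benefits of discounting under limited data are studied in \cite{Jiang,Amit}.

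Weighting states by undiscounted frequencies biases the policy gradient \cite{Thomas,NT}. In the tabular case this alone does not prevent global convergence \cite{LT,WZHD}. Those results use complete discounted action values, so the effect studied here is absent from them. It is also absent when the policy has separate parameters for each time step \cite{KWD,BK}.

Lemma \ref{late} is a discrete-time counterpart of the steepest increase property of phase-type distributions \cite{OC,Yao}. Li, Wang and Yang \cite{LWY} compare the values of a stationary policy across horizons up to a factor $\exp(O(S\log S))$. The comparison of discounted and average rewards through the span is standard \cite{Wei}, as is the analysis of natural gradients by one experts algorithm per state \cite{EKM,AKLM}.

\paragraph{Outline.} \S\ref{setup} defines the estimators and states three basic lemmas. \S\ref{sec:bias} determines the bias of stable policies. \S\ref{sec:alg} treats the algorithms, and \S\ref{sec:end} concludes. Proofs are in the appendix.

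\section{Problem setup and preliminaries}\label{setup}

\subsection{Problem setup}
Consider an MDP with $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition probabilities $p_{s,a}=p(\cdot|s,a)$ and initial distribution $\rho$. Distributions are row vectors. States that cannot be reached from the support of $\rho$ are discarded. For a stationary policy $\pi$, let $P_\pi$ and $r_\pi$ be the induced transition matrix and reward vector, and let
\[
V^H(\pi)=\frac1H\,\E\sum_{h=0}^{H-1}r(s_h,a_h),\qquad \gap(\pi)=V^{H,\star}-V^H(\pi).
\]
Here $V^{H,\star}$ is the optimum over all policies, including non-stationary ones. We write $\spn(f)=\max f-\min f$, and $\|\cdot\|$ is the maximum norm. The symbols $\asymp$ and $\gtrsim$ hide absolute constants.

\begin{assumption}\label{span}
There are a number $\eta^\star$ and a vector $h^\star$ with $\spn(h^\star)\le\Lambda$ such that $\eta^\star+h^\star(s)=\max_a\{r(s,a)+p_{s,a}h^\star\}$ for all $s$.
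\end{assumption}

Every weakly communicating MDP satisfies this for some finite $\Lambda$ \cite{Puterman}. Individual policies may be periodic or have several recurrent classes. An MDP has \emph{diameter} at most $D$ if every state can be reached from every other state in expected time at most $D$ under a suitable policy. Assumption \ref{span} then holds with $\Lambda=D$ \cite{BT}.

\subsection{Estimators and stable policies}
Throughout, either $\gamma\in(0,1)$ and $\lambda\in[0,1]$, or $\gamma=\lambda=1$. Put
\[
\beta=\gamma\lambda,\qquad T=\frac1{1-\gamma},\qquad T_\lambda=\frac1{1-\beta}\le T,
\]
with $1/0=\infty$. Given a critic $v\in\mathbb R^S$, the $\lambda$-returns of an episode are
\begin{equation}\label{return}
R_{H-1}=r_{H-1},\qquad R_h=r_h+\gamma\big[(1-\lambda)v(s_{h+1})+\lambda R_{h+1}\big].
\end{equation}
For soft-max policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, the vanilla method samples $N$ episodes and updates
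\begin{equation}\label{vpg}
\theta^{k+1}=\theta^k+\alpha^k\Big(\frac1{NH}\sum_{i=1}^N\sum_{h=0}^{H-1}\nabla_\theta\log\pi_{\theta^k}(a^i_h|s^i_h)\big(R^i_h-v(s^i_h)\big)+\nabla\Omega(\theta^k)\Big),
\end{equation}
where $\Omega(\theta)=\mu\sum_{s,a}\log\pi_\theta(a|s)$ and $\mu\ge0$. For $\lambda=1$ the critic is only a baseline, and \eqref{vpg} is DAE REINFORCE as stated in \cite{GHZ} before modification. For $\gamma=\lambda=1$ the estimator is unbiased for the gradient of $V^H$.

Let $d_h(s)=[\rho P_\pi^h]_s$. Call $\pi$ \emph{covering} if $w(s)=\frac1H\sum_{h<H}d_h(s)$ is positive for all $s$. Every policy is covering if $\rho>0$, and every soft-max policy is covering if $H\ge S$. For a covering policy, the number $n$ of steps that remain after a typical visit to $s$ has distribution
\[
\nu_s(n)=\frac{d_{H-1-n}(s)}{Hw(s)},\qquad n=0,\dots,H-1.
\]
Unrolling \eqref{return} and averaging over $\nu_s$ gives the \emph{perceived action value}
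\begin{equation}\label{Q}
\begin{gathered}
\tQ^\pi(s,a)=r(s,a)+\sum_{t\ge0}\omega_s(t)\,p_{s,a}P_\pi^tz,\\
\omega_s(t)=\gamma\beta^t\,\nu_s(n>t),\qquad z=\lambda r_\pi+(1-\lambda)v.
\end{gathered}
\end{equation}
We take $v$ to be the \emph{exact critic}, the fixed point of regression on the $\lambda$-returns:
\[
v(s)=\sum\nolimits_a\pi(a|s)\tQ^\pi(s,a).
\]
The right side is a monotone affine function of $v$. It is constant if $\lambda=1$, and otherwise has Lipschitz constant at most $(1-\lambda)\gamma T_\lambda\le\gamma$. So $v$ is unique, nonnegative, and continuous in $(r_\pi,P_\pi,\nu)$. The \emph{perceived advantage} is $\tA^\pi(s,a)=\tQ^\pi(s,a)-v(s)$.

\begin{definition}
A covering policy $\pi$ is \emph{$\epsilon$-stable} if $\tA^\pi(s,a)\le\epsilon$ for all $s,a$, and \emph{stable} if it is $0$-stable. When $\rho>0$, a deterministic policy $\pi$ is a \emph{trap} if $\tA^\pi(s,a)<0$ for all $s$ and all $a\ne\pi(s)$.
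\end{definition}

These notions describe where learning can settle. The $(s,a)$ coordinate of the expected direction in \eqref{vpg} is
\begin{equation}\label{field}
w(s)\pi(a|s)\tA^\pi(s,a)+\mu\big(1-A\pi(a|s)\big).
\end{equation}
If $\rho>0$ and every coordinate is at most $\mu$, then $\pi$ is $\epsilon$-stable with $\epsilon=\mu AH/\min_s\rho(s)$. For $\lambda=0$, a stable policy satisfies $\tQ(s,a)=r(s,a)+\gamma(1-\nu_s(0))\,p_{s,a}\max_{a'}\tQ(\cdot,a')$. This is the Q-learning equation when time-outs are recorded as terminal. For $\gamma=\lambda=1$ we have $\partial V^H/\partial\pi(a|s)=w(s)\tQ^\pi(s,a)$, so a trap is a strict local maximum of $V^H$ among stationary policies.

\subsection{Connections with the discounted problem}
The first lemma limits how late a state can be visited.

\begin{lemma}\label{late}
For every covering policy, every state $s$ and every integer $m\ge1$, we have $\nu_s(n<m)\le Sm/H$. Consequently, for every nonincreasing $f\ge0$,
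\begin{equation}\label{layer}
\sum\nolimits_n\nu_s(n)f(n)\le\frac SH\sum\nolimits_{n\ge0}f(n).
\end{equation}
\end{lemma}

For $\gamma<1$, let $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi\in[0,T]^S$ be the unnormalized discounted value, and let $V^\star$ be the optimal one.

\begin{lemma}\label{transfer}
Given Assumption \ref{span} and $T\le H$, we have $\|V^\star-T\eta^\star\|\le\Lambda$, and every stationary $\pi$ satisfies
\[
\gap(\pi)\le\big(4\Lambda+2\|V^\star-V^\pi\|\big)/T.
\]
\end{lemma}

The third lemma separates the two effects of the time limit.

\begin{lemma}\label{decomp}
Let $\gamma<1$, let $\pi$ be covering, and write $P=P_\pi$. Define $W=(I-\beta P)^{-1}z$ and
\[
B(s,a)=r(s,a)-r_\pi(s)+\gamma\big(p_{s,a}-P(s,\cdot)\big)W.
\]
Then $0\le W\le V^\pi$, and
\begin{gather}
W=r_\pi-\psi+\gamma PW\quad\text{for a vector $\psi$ with }0\le\psi\le ST/H,\label{W}\\
B(s,a)-\tA^\pi(s,a)=\gamma\sum_n\nu_s(n)\beta^n\big(p_{s,a}-P(s,\cdot)\big)P^nW\le\frac{ST_\lambda}H\spn(W).\label{B}
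\end{gather}
\end{lemma}

Thus $W$ and $B$ are the true discounted value and advantage of $\pi$ for the rewards $r(s,a)-\psi(s)$.

\section{Bias of stable policies}\label{sec:bias}
We begin with the upper bounds. They hold for every initial distribution.

\begin{theorem}\label{upper}
Given Assumption \ref{span} and $\gamma<1$, let $\pi$ be $\epsilon$-stable.
\begin{enumerate}
\item[(i)] In all cases, $\gap(\pi)\le 4\Lambda/T+2ST/H+28ST_\lambda^2/H+4\epsilon$.
\item[(ii)] If $2STT_\lambda\le H$, then $\gap(\pi)\le8\Lambda/T+4ST/H+4\epsilon$.
\item[(iii)] If the diameter is at most $D$, then $\gap(\pi)\le4D/T+2ST/H+8DST_\lambda/H+4\epsilon$.
\end{enumerate}
\end{theorem}

The bounds get worse as $\gamma\to1$. A small example shows why, and shows that the cause is not a lack of exploration.

\begin{example}\label{ex}
Take three states, uniform $\rho$ and $\gamma=\lambda=1$. Under the action \emph{stay}, state 1 pays $\frac12+\frac1H$ and does not move, state 3 pays $\frac12$ and does not move, and state 2 pays $\frac12$ and moves to 3 with probability $\frac1H$. The other actions are the moves $1\to3$ with reward $0.99$, $3\to1$ with reward $0.03$, and $2\to3$, $3\to2$ with reward $0$. The diameter is 2.

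Consider the policy that always stays. As $H\to\infty$, the mean of $n/H$ under $\nu_1$ tends to $\frac12$. Under $\nu_3$ it tends to
\[
\frac{\int_0^1(1-x)(2-e^{-x})\,dx}{\int_0^1(2-e^{-x})\,dx}=\frac{1-e^{-1}}{1+e^{-1}}<0.463 .
\]
So the perceived advantage of $1\to3$ tends to $0.99-0.5-0.5<0$. That of $3\to1$ has a limit below $0.03-0.5+0.463<0$. The other two moves have perceived advantage $-\frac12$. For all large $H$, staying is therefore a strict local maximum of $V^H$. It earns $0.5+O(1/H)$, while alternating between 1 and 3 earns $0.51-O(1/H)$. With $\gamma=1-H^{-1/2}$, Theorem \ref{upper} shows that every stable policy of the same MDP has gap $O(H^{-1/2})$.
\end{example}

Let $\bias^{\rm diam}$ be the supremum of $\gap(\pi)$ over all stable policies of all MDPs with at most $S$ states, $\rho>0$ and diameter at most $D$. Define $\bias^{\rm span}$ in the same way, with Assumption \ref{span} in place of the diameter bound. The following is our main result.

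\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that the following holds for all $S\ge8$ and all $(\gamma,\lambda)$.
\begin{enumerate}
\item[(i)] If $D\ge3$ and $H\ge C_0\max\{S,D\}$, then
\[
\bias^{\rm diam}\asymp\min\Big\{1,\ \frac DT+\frac{ST}H+\frac{ST_\lambda}H\min\{D,T_\lambda\}\Big\}.
\]
\item[(ii)] If $\Lambda\ge2$ and $H\ge C_0\max\{S,\Lambda\}$, then
\[
\bias^{\rm span}\asymp
\begin{cases}
\min\{1,\ \Lambda/T+ST/H\}&\text{if }STT_\lambda\le H/2,\\
\min\{1,\ \Lambda/T+ST/H+ST_\lambda^2/H\}&\text{if }STT_\lambda\ge C_0H.
\end{cases}
\]
\end{enumerate}
All the lower bounds are attained by traps in communicating MDPs.
\end{theorem}

\paragraph{Comparison of DAE with actor-critic estimators.} Optimize part (i) over $\gamma$. For $\lambda=1$, the best choice is $1-\gamma\asymp\sqrt{S/H}$, with bias of order $\min\{1,D\sqrt{S/H}\}$. For fixed $\lambda<1$, it is $1-\gamma\asymp\sqrt{S/(DH)}$, with bias of order $\min\{1,\sqrt{DS/H}\}$. No pair $(\gamma,\lambda)$ does better than this.

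In the parametrization $\gamma=1-H^{-\sigma}$ of \cite{GHZ}, with $S$, $D$, $\Lambda$ and $\lambda$ fixed, the bias has the following orders.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$0<\sigma<\frac12$&$\frac12<\sigma<1$&$\sigma\ge1$\\
\midrule
bounded diameter, any $\lambda$&$H^{-\sigma}$&$H^{-(1-\sigma)}$&$1$\\
bounded span, $\lambda<1$&$H^{-\sigma}$&$H^{-(1-\sigma)}$&$1$\\
bounded span, $\lambda=1$&$H^{-\sigma}$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{center}
A critic removes the jump at $\sigma=\frac12$, but it does not improve the rate $H^{-1/2}$.

\section{Natural GAE algorithm}\label{sec:alg}
The field \eqref{field} is in general not a gradient, so Theorem \ref{upper} does not by itself give a convergence result. We obtain one for the natural gradient version of \eqref{vpg}, in which the factor $w(s)\pi(a|s)$ is divided out. Algorithm \ref{alg} uses every step of every episode with equal weight. Averages over empty sets are taken to be zero.

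\begin{algorithm}[ht]
\caption{Natural GAE}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma<1$, $\lambda$, step-size $\alpha$, exploration rate $\xi$, batch size $N$. Set $\theta^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Sample $N$ episodes under $\pi_k=(1-\xi)\pi_{\theta^k}+\xi/A$.
\STATE Find the critic $\hat v$ such that, for each $s$, $\hat v(s)$ equals the average of the returns \eqref{return}, computed with $\hat v$, over all visits to $s$.
\STATE Let $\hat Q_k(s,a)$ be the average of these returns over all visits to $(s,a)$.
\STATE Update $\theta^{k+1}=\theta^k+\alpha\hat Q_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $n_\xi$ be the least expected number of visits to a state-action pair in one episode, over policies whose entries are all at least $\xi/A$. It is positive when $H\ge S$, and $n_\xi\ge\xi\min_s\rho(s)/A$. For $\epsilon,\delta\in(0,1)$, choose
\begin{equation}\label{par}
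\begin{gathered}
\xi=\frac{\epsilon}{16ST},\qquad K\ge\frac{128S^2T^2\log A}{\epsilon^2},\qquad \alpha=\frac1T\sqrt{\frac{8\log A}K},\\
N\ge\frac{2048\,S^2H^2T^4}{n_\xi^2\,\epsilon^2}\log\frac{6SAK}\delta .
\end{gathered}
\end{equation}

\begin{lemma}\label{sample}
Under \eqref{par}, with probability at least $1-\delta$, $\|\hat Q_k-\tQ^{\pi_k}\|\le\epsilon/(16S)$ for all $k<K$.
\end{lemma}

\begin{theorem}\label{npg}
Given Assumption \ref{span}, suppose that $2S^2TT_\lambda\le H$ and that \eqref{par} holds. Then, with probability at least $1-\delta$,
\[
\frac1K\sum_{k<K}\gap(\pi_k)\le\frac{8\Lambda}T+\frac{4S^2T}H+\epsilon .
\]
In particular, if $H>2S^2$ and $1-\gamma=S\sqrt{2/H}$, the right side is at most $(12\Lambda+3)S/\sqrt H+\epsilon$ for every $\lambda$.
\end{theorem}

The lower bounds also apply to the iterates. Adding copies of an action changes neither the optimal values nor $\Lambda$ nor the diameter.

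\begin{theorem}\label{capture}
Let $\pi^\circ$ be a trap. Add sufficiently many copies of the action $\pi^\circ(s)$ at every state $s$, and start from $\theta^0=0$. Then every iterate has gap at least $\gap(\pi^\circ)/2$:
\begin{enumerate}
\item[(i)] with probability at least $0.99$, for \eqref{vpg} with the exact critic and any $N$, if $\mu$ and $\sum_k(\alpha^k)^2$ are small enough (for $\lambda=1$, any uniformly bounded baseline chosen before the batch may replace the critic);
\item[(ii)] with probability at least $1-\delta$, for Algorithm \ref{alg} under \eqref{par}, if $\epsilon$ is small enough.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with Truncated DAE REINFORCE.} The bias bound of \cite{GHZ} for their truncated estimator is $O(H^{-\sigma/2})$ with $\sigma<1$. Its constant depends on the slowest mixing rate of any stationary policy. Theorem \ref{npg} gives $O(H^{-1/2})$ for the unmodified returns, with a constant that depends only on $S$ and $\Lambda$. The initial distribution enters only through the batch size. By Theorems \ref{main} and \ref{capture}, the exponent $\frac12$ cannot be improved. Our traps rely on the last steps of the episode, which both modified estimators of \cite{GHZ} suppress, so the lower bounds do not concern those estimators.

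\section{Conclusion and extensions}\label{sec:end}
When a stationary policy is trained on returns that stop at a time limit, the fictitious discount controls two opposite biases. We have determined their worst-case sum for the whole GAE family. It is smallest when the effective horizon is of order $\sqrt H$.

Several questions remain. For the vanilla iteration \eqref{vpg} we bound the gap at approximate rest points, but we do not prove that the iterates approach such points. The guarantee for Algorithm \ref{alg} has $S^2$ where Theorem \ref{upper} has $S$, and its batch size can be exponential in $S$ if $\rho$ lacks full support. The hard instances depend on $(\gamma,\lambda,H)$. They use rarely visited states to obtain the factor $S$, and Theorem \ref{capture} may need many copies of an action. It would be useful to have instance-dependent versions of these results, and a substitute for $S$ in Lemma \ref{late} under function approximation.

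\appendix
\section*{Appendix}

\section{Preliminary facts}

\subsection{Proof of Lemma \ref{late}}
Fix $s$, and let $N_j=\sum_{h<j}d_h(s)$. For each $h<j$, the Markov property gives $d_{j-1}(s)=\E\,P_\pi^{j-1-h}(s_h,s)$. Sum over $h$ and group the terms by the value $x$ of $s_h$. If $t_x$ is the time of the first visit to $x$, then
\[
j\,d_{j-1}(s)\le\sum_x\E\Big[\mathbf 1\{t_x<j\}\sum_{i=0}^{j-1-t_x}P_\pi^i(x,s)\Big].
\]
By the strong Markov property, the term for $x$ is the expected number of visits to $s$ during $[t_x,j-1]$. This is at most $N_j$. Hence $j(N_j-N_{j-1})\le SN_j$, that is, $N_{j-1}\ge(1-S/j)N_j$.

If $H-m\ge S$, multiplying these inequalities gives
\[
\nu_s(n\ge m)=\frac{N_{H-m}}{N_H}\ge\binom{H-m}S\Big/\binom HS\ge1-\frac{Sm}H .
\]
The last step is the union bound for a random $S$-subset of $H$ points to meet $m$ given points. If $H-m<S$, then $Sm\ge S+m-1\ge H$ and the claim is trivial. Finally, each level set $\{n:f(n)>y\}$ is an initial segment, so integrating over $y$ gives \eqref{layer}. \qed

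\subsection{Proof of Lemma \ref{transfer}}
Normalize $h^\star$ so that $0\le h^\star\le\Lambda$. Let $\mathcal T$ be the discounted Bellman operator and $F=T\eta^\star+h^\star$. The optimality equation gives $\mathcal TF\le F$, because $h^\star\ge0$. It gives $\mathcal T(F-\Lambda)\ge F-\Lambda$, because $h^\star-\Lambda\le0$. So $F-\Lambda\le V^\star\le F$, which proves the first claim. Summing $r(s,a)\le\eta^\star+h^\star(s)-p_{s,a}h^\star$ along any policy gives $HV^{H,\star}\le H\eta^\star+\Lambda$.

Let $U=\|V^\star-V^\pi\|$ and $f=V^\pi-T\eta^\star$. Then $-\Lambda-U\le f\le\Lambda$ and $r_\pi-\eta^\star=f-\gamma P_\pi f$. Therefore
\[
H(V^H(\pi)-\eta^\star)=\rho f+(1-\gamma)\sum_{h=1}^{H-1}\rho P_\pi^hf-\gamma\rho P_\pi^Hf\ge-(\Lambda+U)\Big(1+\frac HT\Big)-\Lambda .
\]
So $\gap(\pi)\le(3\Lambda+U)/H+(\Lambda+U)/T$, and $T\le H$ gives the result. \qed

\subsection{Proof of Lemma \ref{decomp}}
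Since $z\ge0$, we have $W\ge0$. Using $\sum_{t<n}\beta^tP^tz=W-\beta^nP^nW$ in \eqref{Q},
\[
\tQ^\pi(s,a)=r(s,a)+\gamma p_{s,a}W-\gamma\sum_n\nu_s(n)\beta^np_{s,a}P^nW .
\]
Averaging over $a\sim\pi(\cdot|s)$ gives
\[
v=r_\pi+\gamma PW-y,\qquad y(s)=\gamma\sum_n\nu_s(n)\beta^n(P^{n+1}W)(s)\ge0 .
\]
Subtracting the two displays gives the identity in \eqref{B}. The inequality follows because $\sum_n\nu_s(n)\beta^n\le ST_\lambda/H$ by \eqref{layer}.

Next, $W=\lambda r_\pi+(1-\lambda)v+\beta PW=r_\pi-\psi+\gamma PW$ with $\psi=(1-\lambda)y\ge0$. Hence $W\le V^\pi\le T$. It follows that $\psi\le(1-\lambda)(ST_\lambda/H)T\le ST/H$. \qed

\section{Proofs for the bias of stable policies}

\subsection{Proof of Theorem \ref{upper}}
We may assume $ST/H\le\frac12$, since otherwise all three bounds exceed 1. Put $c=ST_\lambda/H\le\frac12$ and $\bar B=\max_{s,a}B(s,a)\ge0$. Let $u=V^\star-W\ge0$. Let $a^\star$ be a deterministic optimal policy of the discounted problem, with transition matrix $P^\star$. By \eqref{W} and Lemma \ref{transfer},
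\begin{equation}\label{u}
u(s)-\gamma P^\star u(s)=B(s,a^\star(s))+\psi(s),\qquad \spn(W)\le2\Lambda+\|u\| .
\end{equation}
Thus $\|u\|\le T(\bar B+ST/H)$. Since $W\le V^\pi\le V^\star$, Lemma \ref{transfer} gives
\[
\gap(\pi)\le4\Lambda/T+2ST/H+2\bar B .
\]
It remains to bound $\bar B$ in each case.

\emph{(i)} By \eqref{W}, the entries of $PW-W=(1-\gamma)PW+\psi-r_\pi$ lie in $[-1,2]$. Write $P^nW=W+\sum_{t<n}P^t(PW-W)$. Then
\[
\gamma\big(p_{s,a}-P(s,\cdot)\big)P^nW\le\gamma\big(p_{s,a}-P(s,\cdot)\big)W+3n\le\bar B+1+3n .
\]
The sequence $(n+T_\lambda)\beta^n$ is nonincreasing, dominates $n\beta^n$, and has sum at most $2T_\lambda^2$. So \eqref{B} and \eqref{layer} give $\bar B\le\epsilon+c(\bar B+1)+6ST_\lambda^2/H$. Hence $\bar B\le2\epsilon+14ST_\lambda^2/H$.

\emph{(ii)} Here $cT\le\frac12$. By \eqref{B} and \eqref{u},
\[
\bar B\le\epsilon+cT\big(2\Lambda/T+\bar B+ST/H\big).
\]
Hence $\bar B\le2\epsilon+2\Lambda/T+ST/H$.

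\emph{(iii)} Take $\Lambda=D$. We may assume $cD\le\frac12$, since otherwise the bound exceeds 1. For every $s$ and $a$, \eqref{W} gives
\[
W(s)\ge r(s,a)+\gamma p_{s,a}W-\bar B-\psi(s)\ge p_{s,a}W-(2+\bar B).
\]
Start at a minimizer of $W$, and follow a policy that reaches a maximizer in expected time at most $D$. Optional stopping gives $\spn(W)\le D(2+\bar B)$. By \eqref{B}, $\bar B\le\epsilon+cD(2+\bar B)$. Hence $\bar B\le2\epsilon+4cD$. \qed

\subsection{Proof of Theorem \ref{main}}
The upper bounds follow from Theorem \ref{upper} and $\gap\le1$. For the lower bounds take $C_0=10^4$ and $c_0=10^{-3}$. In each construction the trap is the policy that always plays an action called \emph{stay}, whose reward at $s$ is written $r(s)$. Action sets are padded to a common size by repeating another action. By \eqref{Q}, the vector $z$ of this policy is the unique solution of
\begin{equation}\label{z}
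z(s)=r(s)+(1-\lambda)\sum\nolimits_t\omega_s(t)(P^{t+1}z)(s).
\end{equation}
Put $\tau_s=\sum_t\omega_s(t)$ and $e_s=1-(1-\lambda)\tau_s\in(0,1]$. At an absorbing state, \eqref{z} reads $r(s)=e_sz(s)$.

\paragraph{Step 1: a short-sighted trap.} Suppose $H\ge12T$, and let $\Delta=\frac13\min\{1,D/T\}$. For part (ii), use $\Lambda$ in place of $D$ in this step. Take two states, both absorbing under stay, with $r(1)=1-\Delta$, $r(2)=1$ and $\rho=(\frac34,\frac14)$. A second action has reward 0. It moves $1\to2$ with probability $1/D$, and $2\to1$ surely. The diameter is $D$.

Both states have the same $\tau$ and $e$, and $\tau\le\gamma T_\lambda$ gives $\tau/e\le T$. The second action has perceived advantage $-r(1)+\tau\Delta/(eD)\le-\frac13$ at state 1, and at most $-1$ at state 2. So staying is a trap. Since $V^{H,\star}\ge1-D/H\ge1-\Delta/4$, its gap is at least $\Delta/2$.

\paragraph{Step 2: the ladder.} Let $L=S-1$ and $\ell=L/H$, so that $6/H\le\ell\le c_0$. The states are $0,1,\dots,L$. Fix $q\in(0,1]$ and let $p>0$ be small. Under stay, the process remains in place except for the following moves:
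\begin{itemize}
\item $0\to1$ with probability $q$, and $1\to0$ with probability $p$;
\item $j\to j+1$ with probability $p$, for $1\le j<L$.
\end{itemize}
The other actions are deterministic jumps. Every state $s\ne L$ can jump to $L$, and $L$ can jump to each of $0,2,3,\dots,L-1$. The jumps $L\to0$ and $0\to L$ have rewards $r_{L0}$ and $r_{0L}$, and all other jumps have reward 0. The diameter is at most $2+1/q$.

Let $\rho$ be proportional to $(p/q,\,1,\,p^L,\dots,p^L)$. Under stay, as $p\to0$, we have $d_h(0)/p\to1/q$ and $d_h(j)/p^{j-1}\to\binom h{j-1}$ for $j\ge1$. So in the limit
\begin{equation}\label{nu}
\nu_0=\nu_1,\qquad \nu_j(n\ge m)=\binom{H-m}j\Big/\binom Hj\quad(j\ge1,\ 0\le m\le H),
\end{equation}
and states $1,\dots,L$ are absorbing. From now on $\nu$, $\omega$, $\tau$, $e$ and $P$ denote these limits. The rewards will not depend on $p$. By continuity, strictly negative limiting advantages make staying a trap for all small $p>0$.

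\paragraph{Step 3: state $L$ is less patient than state $1$.} By \eqref{nu}, $\tau_j$ is nonincreasing and $e_j$ is nondecreasing in $j$. Also
\begin{equation}\label{tail}
1-\ell m\le\nu_L(n\ge m)\le(1-\ell)^m .
\end{equation}
The upper bound gives $\gamma/\tau_L\ge(1-\ell)^{-1}-\beta\ge1-\beta+\ell$.

For state 1, compare $\nu_1(n\ge m)=(1-m/H)_+$ with $x^m$, where $x=(H-1)/(H+1)$. Both have sum $(H-1)/2$ over $m\ge1$. Their difference vanishes at $m=0$, is concave on $[0,H]$, and is negative for $m\ge H$. So it changes sign once, from positive to negative. As the weights $\beta^{m-1}$ are nonincreasing, $\tau_1\ge\gamma\sum_{m\ge1}\beta^{m-1}x^m$. This gives $\gamma/\tau_1\le1/x-\beta\le1-\beta+3/H$.

Put $\varphi_j=e_j/\tau_j$, so that $\gamma\varphi_j=\gamma/\tau_j-\gamma+\beta$. The two estimates become
\begin{equation}\label{phi}
\gamma\varphi_L\ge1-\gamma+\ell,\qquad\gamma\varphi_1\le1-\gamma+3/H .
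\end{equation}
Define
\[
X=1-\frac{e_1}{e_L},\qquad Y=1-\frac{\tau_L}{\tau_1},\qquad \kappa=\frac\ell{1-\gamma+\ell},\qquad\kappa_\lambda=\frac\ell{1-\beta+\ell}.
\]
We have $X,Y\ge0$, $(1-X)(1-Y)=\varphi_1/\varphi_L$ and $3/H\le\ell/2$. Therefore
\begin{equation}\label{XY}
X+Y\ge\kappa/2,\qquad Y\ge\kappa_\lambda/2 .
\end{equation}
Finally, put $M=1/(1-\beta(1-q))$ and $m_j=\sum_t\omega_j(t)(1-q)^t$. Then $m_1\le\gamma M$, and \eqref{tail} gives $m_L\ge\gamma M-\gamma\ell M^2$. Hence
\begin{equation}\label{M}
1+\lambda(1-q)m_1\le M,\qquad m_L\ge M(\gamma-\ell M).
\end{equation}

\paragraph{Step 4: the rewards.} Let $\chi\in\{0,\frac14\}$, $Z=1/(2e_L)$ and $b=(\chi M+\frac18)/\tau_1$. We prescribe
\[
z(0)=Z+b-\chi,\qquad z(1)=Z+b,\qquad z(j)=Z\quad(j\ge2),
\]
and define the stay rewards by \eqref{z}. Since $(P^tz)(0)=Z+b-\chi(1-q)^t$, they are
\begin{gather*}
r(j)=Ze_j\in(0,\tfrac12]\quad(j\ge2),\qquad r(L)=\tfrac12,\\
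r(1)=\tfrac12(1-X)+(\chi M+\tfrac18)\varphi_1,\\
r(0)=r(1)-\chi\big[1-(1-\lambda)(1-q)m_1\big]\in[r(1)-\chi,\ r(1)].
\end{gather*}
Set
\[
r_{0L}=r(1)+\tfrac18-\tfrac1H,\qquad r_{L0}=\min\{1,r'\},\qquad r'=\tfrac12-b\tau_L+\chi m_L-\tfrac1H .
\]
Step 5 checks that all rewards lie in $[0,1]$.

A jump with reward 0 gives up a positive stay reward and does not raise $z$, so its perceived advantage is negative. For the other two jumps, \eqref{Q} and \eqref{M} give
\begin{align*}
\tA(L\to0)&=r_{L0}-\tfrac12+b\tau_L-\chi m_L\le-\tfrac1H,\\
\tA(0\to L)&=r_{0L}-r(1)-b\tau_1+\chi\big[1+\lambda(1-q)m_1\big]\le-\tfrac1H .
\end{align*}
So staying is a trap for small $p$. Its value tends to $r(1)$ as $p\to0$. Jumping to $L$ and then alternating between $L$ and $0$ earns at least $\frac12(r_{L0}+r_{0L})-2/H$. For small $p$, therefore,
\begin{equation}\label{G}
2\,\gap\ge G:=r_{L0}+r_{0L}-2r(1)-\tfrac6H=r_{L0}+\tfrac18-r(1)-\tfrac7H .
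\end{equation}
By \eqref{M},
\begin{equation}\label{rprime}
r'\ge\tfrac38+\tfrac Y8+\chi M\big(Y-(1-\gamma)-\ell M\big)-\tfrac1H .
\end{equation}
Hence, if $r'\le1$,
\begin{equation}\label{G2}
G\ge\tfrac X2+\tfrac Y8-\big(\tfrac{\varphi_1}8+\tfrac8H\big)+\chi M\big(Y-(1-\gamma)-\ell M-\varphi_1\big).
\end{equation}

\paragraph{Step 5: two choices of $(\chi,q)$.}
\emph{Regime I: $(1-\gamma)^2\le c_0\ell$.} Then $1-\gamma\le c_0$, and both $1-\gamma$ and $1/H$ are at most $2c_0\kappa$. By \eqref{phi}, $\varphi_1\le16c_0\kappa$. So $\varphi_1/8+8/H\le18c_0\kappa\le\kappa/32$.

Take $\chi=0$ and $q=1$, so that the diameter is at most 3. Then $0<r(0)=r(1)\le\frac58$ and $\frac38-\frac1H\le r'\le\frac12$, so all rewards lie in $[0,1]$. By \eqref{XY} and \eqref{G2}, $G\ge\kappa/32$, and
\begin{equation}\label{I}
\gap\ge\kappa/64\gtrsim\min\{1,ST/H\}.
\end{equation}
If moreover $X>\frac12$, then \eqref{G2} gives $\gap\ge\frac1{10}$.

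\emph{Regime II: $(1-\gamma)(1-\beta)\le c_0\ell$, $1-\beta\le c_0$ and $X\le\frac12$.} This is contained in Regime I. Now $1-\gamma$ and $1/H$ are at most $2c_0\kappa_\lambda$, and $\varphi_1\le16c_0\kappa_\lambda$. Take
\[
\chi=\frac14,\qquad\frac1q=\min\Big\{D-2,\ \frac1{8(1-\beta+\ell)}\Big\}\ge1,
\]
with $D=\infty$ for part (ii). The diameter is at most $D$, and $1/(2q)\le M\le1/q$. Thus $\ell M\le\kappa_\lambda/8$ and, by \eqref{phi}, $M\varphi_1\le\frac14$. By \eqref{XY},
\[
Y-(1-\gamma)-\ell M-\varphi_1\ge\kappa_\lambda/4 .
\]
It follows that $\frac14\le r(1)\le\frac58$ and, by \eqref{rprime}, that $r'>0$. So all rewards lie in $[0,1]$. If $r'>1$, then \eqref{G} gives $G\ge\frac25$. Otherwise \eqref{G2} gives $G\ge M\kappa_\lambda/16$. Considering $\ell\le1-\beta$ and $\ell>1-\beta$ separately, we obtain
\begin{equation}\label{II}
\gap\ge\min\Big\{\frac15,\frac{M\kappa_\lambda}{32}\Big\}\gtrsim\min\Big\{1,\frac{ST_\lambda}H\min\{D,T_\lambda\}\Big\}.
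\end{equation}

\paragraph{Step 6: the ladder has span at most 2.} Fix $p>0$. The ladder is communicating, so the optimality equation has a solution $(\eta^\star,h^\star)$ with $\eta^\star\le1$. Staying at $L$ shows that $\eta^\star\ge\frac12$. In both regimes $G>0$, so $\eta^\star\ge\frac12(r_{L0}+r_{0L})>r(1)\ge r(0)$. The jumps to $L$ give $h^\star\ge h^\star(L)-1$.

Suppose that a maximizer $s$ of $h^\star$ has $h^\star(s)>h^\star(L)+1$. Then the jump to $L$ does not attain the maximum in the optimality equation at $s$, so stay does. This forces $r(s)\ge\eta^\star$, which rules out $s\in\{0,1\}$. For $2\le s<L$ it forces $r(s)=\eta^\star$ and $h^\star(s+1)=h^\star(s)$. Repeating the argument shows that $L$ is a maximizer, a contradiction. So $\spn(h^\star)\le2$.

\paragraph{Step 7: conclusion.} It suffices to find, for each summand $t$ in the theorem, a trap with $\gap\gtrsim\min\{1,t\}$.

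\emph{First summand.} If $H\ge12T$, use Step 1. Otherwise $(1-\gamma)^2\le144/H^2\le c_0\ell$, and \eqref{I} gives a constant gap.

\emph{Second summand.} In Regime I, use \eqref{I}. Outside it, $ST/H\le2/(c_0T)$, so the trap for the first summand suffices.

\emph{Third summand.} If $1-\beta>c_0$, then $T_\lambda^2\le T/c_0$, so the trap for the second summand suffices. Next suppose $(1-\gamma)(1-\beta)>c_0\ell$. This is excluded when $STT_\lambda\ge C_0H$. In part (i) it gives $DST_\lambda/H\le2D/(c_0T)$, so the trap for the first summand suffices. In the remaining case Regime I holds. Then either $X>\frac12$ and there is a trap with gap at least $\frac1{10}$, or Regime II holds and \eqref{II} applies. \qed

\section{Proofs for the algorithms}

\subsection{Proof of Lemma \ref{sample}}
Condition on $\pi_k$, and let $v\in[0,T]^S$ be its exact critic. Returns computed with a critic in $[0,T]^S$ lie in $[0,T]$, and they are $\gamma$-Lipschitz in the critic. So $\hat v$ is well defined, and $\hat v$ and $\hat Q_k$ take values in $[0,T]$.

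First compute the returns with $v$. For a pair $(s,a)$, the sum of $R_h-\tQ^{\pi_k}(s,a)$ over its visits in one episode has mean zero and absolute value at most $HT$. The number of these visits lies in $[0,H]$ and has mean at least $n_\xi$. The same holds for a state $s$, with $v(s)$ in place of $\tQ^{\pi_k}(s,a)$.

Let $\iota=\log(6SAK/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/K$, every such sum has batch mean at most $HT\sqrt{2\iota/N}$ in absolute value, and every count has batch mean at least $n_\xi/2$. On this event, each average of returns is within
\[
\zeta=\frac{2HT}{n_\xi}\sqrt{\frac{2\iota}N}\le\frac\epsilon{16ST}
\]
of its population value. By contraction, $\|\hat v-v\|\le T\zeta$. Hence $\|\hat Q_k-\tQ^{\pi_k}\|\le\zeta+\gamma T\zeta=T\zeta$. A union bound over $k$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{npg}}
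At each state, $\pi_{\theta^k}(\cdot|s)$ follows exponential weights with gains $\hat Q_k(s,\cdot)\in[0,T]^A$. For any such sequence of gains, the regret over $K$ rounds is at most $\log A/\alpha+\alpha KT^2/8$ \cite[Theorem 2.2]{CL}. By \eqref{par}, the average regret is at most $\epsilon/(16S)$. Replacing $\pi_{\theta^k}$ by $\pi_k$ costs at most $\xi T=\epsilon/(16S)$. On the event of Lemma \ref{sample}, replacing $\hat Q_k$ by $\tQ^{\pi_k}$ costs at most $\epsilon/(8S)$. Thus
\[
\frac1K\sum_{k<K}\tA^{\pi_k}(s,a)\le\frac\epsilon{4S}\qquad\text{for all }s,a .
\]

Let $W_k$ be the vector of Lemma \ref{decomp} for $\pi_k$, and let $u_k=V^\star-W_k\ge0$. Put $\bar u=\frac1K\sum_ku_k$, $\bar U=\frac1K\sum_k\|u_k\|$ and $c=ST_\lambda/H$. The matrix $P^\star$ in \eqref{u} does not depend on $k$. Averaging \eqref{u} and using \eqref{B} therefore gives
\[
\|\bar u\|\le T\Big(\frac\epsilon{4S}+c(2\Lambda+\bar U)+\frac{ST}H\Big).
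\]
Since each $u_k$ is nonnegative, $\bar U\le\sum_s\bar u(s)\le S\|\bar u\|$. By hypothesis $STc\le\frac12$. Hence
\[
\bar U\le T\epsilon/2+2\Lambda+2S^2T^2/H .
\]
By Lemma \ref{transfer}, the average gap is at most $(4\Lambda+2\bar U)/T$, which is the first claim. The second follows by substituting $T=\sqrt{H/2}/S$. \qed

\subsection{Proof of Theorem \ref{capture}}
Call $\pi^\circ(s)$ and its copies \emph{trap actions}. Let $f_s$ be the total probability of the other actions at $s$, and let $\Phi=\sum_sf_s$. By continuity, there is $\zeta\in(0,\frac12)$ such that $\Phi\le\zeta$ implies both $\gap(\pi)\ge\gap(\pi^\circ)/2$ and $\tA^\pi(s,a)\le-\zeta$ for all other actions $a$. The number $\zeta$ does not depend on the number of copies. When $\Phi\le\zeta$, the trap actions at a state share a nonnegative perceived advantage, because perceived advantages have mean zero under $\pi$. Add enough copies that $\Phi\le\zeta/2$ for the uniform policy.

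\emph{(i)} The derivative $\partial f_s/\partial\theta_{s,a}$ is $-\pi(a|s)f_s$ for a trap action, and $\pi(a|s)(1-f_s)$ otherwise. So when $\Phi\le\zeta$, the derivative of $f_s$ along the first term of \eqref{field} is at most
\[
-(1-f_s)\,w(s)\,\zeta\sum_{a\text{ not a trap action}}\pi(a|s)^2\le-\frac{\rho(s)\,\zeta f_s^2}{2AH}.
\]
On $\{\zeta/2\le\Phi\le\zeta\}$, the sum of these bounds is at most a negative constant. Hence, for small $\mu$, the derivative of $\Phi$ along the whole field \eqref{field} is nonpositive there.

The function $\Psi=(\Phi-\zeta/2)_+^2$ has a Lipschitz gradient in $\theta$, and the sampled directions in \eqref{vpg} are uniformly bounded. So there is a constant $C$ such that the conditional mean of $\Psi(\theta^{k+1})$ is at most $\Psi(\theta^k)+C(\alpha^k)^2$ whenever $\Phi(\theta^k)\le\zeta$. The process $\Psi(\theta^k)+C\sum_{j\ge k}(\alpha^j)^2$, stopped when $\Phi$ first exceeds $\zeta$, is thus a nonnegative supermartingale. Since $\Psi(\theta^0)=0$, the maximal inequality bounds the probability of stopping by $4C\zeta^{-2}\sum_k(\alpha^k)^2$. This is at most $0.01$ when the sum is small enough.

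\emph{(ii)} Take $\epsilon\le\zeta$ and work on the event of Lemma \ref{sample}. If $\Phi(\pi_k)\le\zeta$, then at each state $\hat Q_k$ is larger on every trap action than on every other action. So $f_s(\pi_{\theta^{k+1}})\le f_s(\pi_{\theta^k})$. The policy $\pi_{k+1}$ is a mixture of $\pi_{\theta^{k+1}}$ and the uniform policy. By induction, $\Phi(\pi_k)\le\zeta/2$ for all $k<K$. \qed

\end{document}
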